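# A Short Proof for Estimating Entropy over Strict Update Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Bhuvanagiri and Ganguly on estimating the entropy of a stream with insertions and deletions. For non-negative frequencies whose sum is at most a given bound $M$, over a domain of size $N$, we obtain relative error $\epsilon$ with probability $1-\delta$ in $O((\epsilon^{-2}\log^3 M+\log\log N)\log\frac1\delta)$ bits. The algorithm averages copies of an unbiased estimator made of three counters and a pairwise independent permutation.

## 1 Introduction

Entropy measures how evenly traffic is spread over addresses or ports, and is a common statistic in network monitoring. It has been known since 2006 that entropy can be approximated in polylogarithmic space even when data may be deleted [2]. The purpose of this paper is to give a short, self-contained proof of this fact.

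A stream is a sequence of updates $(i,v)$, each of which adds the integer $v$ to the frequency $f_i$ of an item $i\in\{0,\ldots,N-1\}$. Frequencies start at zero. They remain non-negative in the *strict update model*, and may have either sign in the *general update model*. The stream is fixed independently of the algorithm's random choices.

Let $m=\sum_i|f_i|$ and $p_i=|f_i|/m$. The entropy of the stream is

$$H=\sum_i\eta(p_i),\qquad\text{where }\eta(x)=x\ln\tfrac1x\text{ and }\eta(0)=0 .$$

We seek an estimate with small relative error, so the base of the logarithm is immaterial. If $m=0$, we set $H=0$.

*Prior Work.* Bhuvanagiri and Ganguly [2, Theorem 1] obtain relative error $\epsilon$ with probability $1-\delta$ over strict update streams, in

$$O\left(\frac{\log^4m}{\epsilon^3}\cdot\frac{\log m+\log\frac1\epsilon}{\log\frac1\epsilon+\log\log m}\cdot\log\frac1\delta\right)\tag{1}$$

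bits. They sub-sample the items at geometric rates, as in [10], and recover the frequent items at each rate. Their proof must control residual moments, errors in the recovered frequencies, and items that are placed in the wrong frequency class. It also uses Nisan's pseudo-random generator [15].

Chakrabarti, Cormode and McGregor [5] use $O(\epsilon^{-2}\log m\log\frac1\delta)$ words, but do not allow deletions. Harvey, Nelson and Onak [9] allow deletions and improve on (1). For constant $\delta$ and unit updates, their bound without a random oracle is $\epsilon^{-2}$ times the cube of the logarithm of the stream length, in bits and up to lower-order factors. They combine stable-distribution sketches, Chebyshev interpolation, detection of a dominant item, residual moment estimation and Nisan's generator.

The simplest earlier analysis for streams with deletions that we know is that of Clifford and Cosma [6]; see also [13]. It uses maximally skewed stable variables and, again, Nisan's generator. Its error guarantee is additive, which does not give (1) when $H$ is small.

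*Contributions.* We prove the following theorem. The space bound includes all stored random bits.

**Theorem 1.** *Let $0<\epsilon,\delta\le\frac12$ and $M,N\ge4$ be given. There is a one-pass algorithm that, on every strict update stream with $m\le M$, returns $\hat H$ satisfying $|\hat H-H|\le\epsilon H$ with probability at least $1-\delta$, and uses*

$$O\left(\left(\frac{\log^3M}{\epsilon^2}+\log\log N\right)\log\frac1\delta\right)\ \text{bits.}$$

The bound (1) rests on two implicit conventions. The parameters in [2] are set from $m$, so a bound $M$ with $\log M=O(\log m)$ is known in advance. Also, $\log N$ is treated as $O(\log m)$. Under these conventions, Theorem 1 gives $O(\epsilon^{-2}\log^3m\log\frac1\delta)$ bits. The middle factor of (1) is at least 1, so this implies (1) with a factor of $\epsilon^{-1}\log m$ to spare.[^1]

[^1]: No bound can be free of $N$ altogether. The stream $(i,1),(j,1)$ has entropy zero exactly when $i=j$. For $\delta\le\frac13$, an algorithm therefore yields a private-coin protocol for equality of $\log N$-bit strings, and this needs $\Omega(\log\log N)$ bits [12].

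The gain over the later work [9] is in simplicity. The algorithm never identifies an item or estimates an individual frequency, and it treats small and large entropy alike. It uses no stable distribution, interpolation or pseudo-random generator. The analysis consists of a telescoping sum for the mean and one inequality for the variance.

Several ingredients are classical. The nested samples go back to Flajolet and Martin [7], and are also the starting point of [2, 10]. The telescoping sum is Shannon's grouping rule [16]. The first case of Lemma 2 is a form of a known bound on binary entropy (see [14]). The most frequent item is singled out in the algorithms of [5, 9], whereas here it appears only in the analysis. The median of averages is from [1], and the domain reduction is from [4, 8]. Two related sketches also work with successive sub-samples: that of Braverman and Ostrovsky [3], which recovers frequent items, and that of Wang [17], which estimates moments from counters alone by Fourier methods. We have not found the estimator below or its variance bound in the literature.

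*Organization.* Section 2 defines the basic estimator and bounds its error. Section 3 proves Theorem 1 and then extends the algorithm to negative frequencies.

## 2 The Split Estimator

The entropy of a random item is the sum of the entropies of its bits, each conditioned on the preceding ones. We rename the items at random and measure one term of this sum at one prefix.

*Preliminaries.* In this section $m>0$ and $N=2^L$ with $L\ge1$. For a set $A$ of items, write $p(A)=\sum_{i\in A}p_i$. For $a,b\ge0$, define

$$g(a,b)=\eta(a)+\eta(b)-\eta(a+b).$$

Thus $g(a,b)=0$ if $ab=0$, and otherwise

$$g(a,b)=a\ln\left(1+\frac ba\right)+b\ln\left(1+\frac ab\right)>0.\tag{2}$$

This is the entropy gained by splitting a mass $a+b$ into parts $a$ and $b$. We use the inequalities $\ln(1+x)\le x$ and

$$\ln(1+x)\le\sqrt x\qquad(x\ge0).\tag{3}$$

The latter holds because $\ln(1+y^2)$ vanishes at $0$ and has derivative $2y/(1+y^2)\le1$.

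### 2.1 Algorithm

*Obtaining the samples.* Identify the items with the $L$-bit strings, viewed as elements of the field $GF(2^L)$. Choose $\alpha\ne0$ and $\beta$ uniformly and independently, and let $h(i)=\alpha i+\beta$. Then $h$ is a permutation. For $i\ne j$, the pair $(h(i),h(j))$ is uniform over the $N(N-1)$ pairs of distinct strings, since each such pair determines $\alpha$ and $\beta$. Define

$$A_l=\{i: \text{the first } l\text{ bits of }h(i)\text{ are zero}\}\quad(0\le l\le L),$$
$$B_l=A_{l-1}\setminus A_l\quad(1\le l\le L),$$

and put $a_l=p(A_l)$ and $b_l=p(B_l)$.

*Estimator.* Choose a level $\lambda\in\{1,\ldots,L\}$ uniformly and independently of $h$. Keep three counters. On an update $(i,v)$, add $v$ to the first counter, to the second if $i\in A_\lambda$, and to the third if $i\in B_\lambda$. On a strict update stream, the counters hold $m$, $ma_\lambda$ and $mb_\lambda$. Return

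$$X=L\cdot2^{\lambda-1}\cdot g(a_\lambda,b_\lambda).$$

### 2.2 Analysis

We first show that the estimator is unbiased.

**Lemma 1.** $\mathsf E[X]=H$.

*Proof.* Let $\Phi_l=2^l\,\mathsf E[\eta(a_l)]$. Since $a_0=1$, we have $\Phi_0=0$. Since $A_L$ consists of one uniformly random item, we have $\Phi_L=H$.

Flipping bit $l$ of $\beta$ exchanges $A_l$ and $B_l$, so $a_l$ and $b_l$ have the same distribution. Also $a_l+b_l=a_{l-1}$. Therefore

$$\mathsf E[X]=\sum_{l=1}^L2^{l-1}\Big(2\,\mathsf E[\eta(a_l)]-\mathsf E[\eta(a_{l-1})]\Big)=\sum_{l=1}^L(\Phi_l-\Phi_{l-1})=H.\qquad\square$$

The factor $2^{\lambda-1}$ may be large, but $g$ vanishes unless *both* sets contain mass. A given pair of items falls in $A_l\times B_l$ with probability about $4^{-l}$, which cancels the square of that factor. The next lemma lets us use this by bounding $g^2$ by a sum over pairs.

**Lemma 2.** *Suppose that $H>0$. There are weights $w_i\ge0$, depending only on the frequencies and summing to $2$, such that for all disjoint sets $A,B$ of items,*

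$$g(p(A),p(B))\le3H\sqrt{w(A)\,w(B)},\qquad\text{where }w(A)=\sum_{i\in A}w_i .$$

*Proof.* Let $s$ be a most frequent item and let $r=1-p_s>0$. Set $w_s=1$, and $w_i=p_i/r$ for $i\ne s$. These weights sum to $2$. We have $p_i\le p_s$ for all $i$, and $p_i\le r$ for $i\ne s$. Hence

$$H\ge\ln\frac1{p_s}\ge r\qquad\text{and}\qquad H\ge\sum_{i\ne s}p_i\ln\frac1r=r\ln\frac1r.\tag{4}$$

Let $a=p(A)$ and $b=p(B)$. We may assume that $a,b>0$ and, by symmetry, that $s\notin B$.

*Case 1: $s\notin A$.* By (2), (3) and (4),

$$g(a,b)\le2\sqrt{ab}=2r\sqrt{w(A)w(B)}\le2H\sqrt{w(A)w(B)} .$$

*Case 2: $s\in A$.* Let $t=w(B)$, so that $b=rt$ and $0<t\le1$. The first term of (2) is at most $b$. The second is at most $b\ln\frac1b$, because $a+b\le1$. By (3), $\ln\frac1t\le1/\sqrt t$. Using (4),

$$g(a,b)\le t\Big(r+r\ln\frac1r\Big)+rt\ln\frac1t\le2Ht+H\sqrt t\le3H\sqrt t .$$

Since $w(A)\ge1$, the claim follows. $\square$

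**Lemma 3.** $\mathsf E[X^2]\le18L^2H^2$.

*Proof.* If $H=0$, only one item has non-zero frequency, and $X=0$ always. Let $H>0$ and fix $l$. For $i\ne j$,

$$\Pr\{i\in A_l,\ j\in B_l\}=\frac{(N2^{-l})^2}{N(N-1)}\le2\cdot4^{-l},$$

and for $i=j$ this probability is zero. Thus $\mathsf E[w(A_l)w(B_l)]\le2\cdot4^{-l}(\sum_iw_i)^2=8\cdot4^{-l}$. By Lemma 2,

$$\mathsf E[X^2\mid\lambda=l]\le L^2\,4^{l-1}\cdot9H^2\cdot8\cdot4^{-l}=18L^2H^2.\qquad\square$$

### 2.3 Error in the estimate

Let $\bar X$ be the average of $k=\lceil144L^2/\epsilon^2\rceil$ independent copies of $X$. By Lemmas 1 and 3 and Chebyshev's inequality,

$$\Pr\{|\bar X-H|>\epsilon H\}\le\frac{18L^2}{k\epsilon^2}\le\frac18 .\tag{5}$$

This includes the case $H=0$, in which $\bar X=0$.

## 3 Estimating Entropy

Each copy of $X$ takes $O(\log N+\log M)$ bits. When $\log N=O(\log M)$, Theorem 1 therefore follows from (5) by taking a median. To cover larger domains, we first shorten the names of the items by a standard method [4, 8].

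**Lemma 4.** *Let $L=\lceil\log_2(16M^2)\rceil$. There is a random map $\rho:\{0,\ldots,N-1\}\to\{0,\ldots,2^L-1\}$ that is one-to-one on any fixed set of at most $M$ items with probability at least $\frac{15}{16}$. It can be stored and evaluated in $O(\log M+\log\log N)$ bits.*

*Proof.* Choose $q$ uniformly among the first $16M^2\lceil\log_2N\rceil$ primes. The $n$th prime is $O(n\log n)$, so $q$ has $O(\log M+\log\log N)$ bits. Choose residues $c\ne0$ and $d$ modulo $q$ uniformly and independently, and set

$$\rho(i)=((ci+d)\bmod q)\bmod2^L .$$

The name $i$ can be reduced modulo $q$ as its bits are read.

Fix $i\ne j$. The number $|i-j|$ has at most $\log_2N$ prime factors, so $q$ divides it with probability at most $1/(16M^2)$. If $q$ does not divide it, then $(ci+d,\,cj+d)$ is a uniform pair of distinct residues modulo $q$. Given the first residue, at most $(q-1)/2^L$ of the $q-1$ values of the second agree with it modulo $2^L$. Hence $\Pr\{\rho(i)=\rho(j)\}\le1/(8M^2)$. A union bound over at most $M^2/2$ pairs completes the proof. $\square$

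*Proof of Theorem 1.* A *trial* draws $\rho$ as in Lemma 4, replaces each update $(i,v)$ by $(\rho(i),v)$, and computes $\bar X$ on the resulting stream. It returns $0$ if $m=0$.

At most $M$ items have non-zero frequency. If $\rho$ is one-to-one on them, the entropy is unchanged. By Lemma 4 and (5), a trial has error greater than $\epsilon H$ with probability at most $\frac1{16}+\frac18<\frac14$. By the Chernoff bound, the median of $O(\log\frac1\delta)$ independent trials has error at most $\epsilon H$ with probability at least $1-\delta$.

We now count the space. The final values of the counters lie in $\{0,\ldots,M\}$, so they can be kept modulo $M+1$, whatever their intermediate values. A copy of $X$ stores $\alpha$, $\beta$, $\lambda$ and three counters, in $O(\log M)$ bits. A trial stores $k=O(\epsilon^{-2}\log^2M)$ copies and the map $\rho$. Multiplying by the number of trials gives the stated bound.

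Real arithmetic is needed only to evaluate the output. Run the algorithm with $\epsilon/2$ in place of $\epsilon$, and evaluate each $X$ to absolute error $\epsilon/(2M)$, returning exactly $0$ if one of its counters is $0$. The answer is then exact when $H=0$. When $H>0$, we have $H\ge r\ge1/M$ by (4), so rounding adds at most $\epsilon H/2$ to the error. This takes $O(\log\frac M\epsilon)$ further bits per trial, which is within the bound. $\square$

*Generalizing to streams with negative frequencies.* An extension to the general update model is outlined in [2]. Ours follows from one published result, which Theorem 1 does not need. Let $U\ge4$ be a given bound on $N$, on the number of updates, and on every $|v|$. Kane, Nelson and Woodruff [11] show that $\sum_i|f_i|$ can be estimated to within a factor $1\pm\epsilon$, with probability at least $\frac23$, in $O(\epsilon^{-2}\log U)$ bits.

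Round $N$ up to a power of two and omit $\rho$. The analysis in Section 2 depends only on the distribution $(p_i)$, so (5) still holds. Replace each of the $3k$ counters of a trial by the sketch of [11], run on the same sub-stream and amplified by medians to failure probability $1/(48k)$. With probability at least $\frac{15}{16}$, all the values $m$, $ma_\lambda$ and $mb_\lambda$ are then known to within factors $1\pm\epsilon$.

The function $g$ is non-decreasing in each argument, since $\partial g/\partial a=\ln(1+b/a)$ and $g$ is symmetric. It also satisfies $g(xa,xb)=x\,g(a,b)$ for $x>0$. So every copy of $X$, and hence $\bar X$, changes by a factor between $\frac{1-\epsilon}{1+\epsilon}$ and $\frac{1+\epsilon}{1-\epsilon}$. Rescale $\epsilon$, round as before using $m\le U^2$, and take the median of $O(\log\frac1\delta)$ trials. This gives relative error $\epsilon$ with probability at least $1-\delta$ over general update streams, in

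$$O\left(\frac{\log^3U}{\epsilon^4}\cdot\log\frac{\log U}\epsilon\cdot\log\frac1\delta\right)\ \text{bits.}$$

## References

1. N. Alon, Y. Matias, and M. Szegedy. "The Space Complexity of Approximating the Frequency Moments". *J. Comput. Syst. Sci.*, 58(1), 1999.
2. L. Bhuvanagiri and S. Ganguly. "Estimating Entropy over Data Streams". In *Proceedings of ESA, Springer LNCS Vol. 4168*, 2006.
3. V. Braverman and R. Ostrovsky. "Generalizing the Layering Method of Indyk and Woodruff: Recursive Sketches for Frequency-Based Vectors on Streams". In *Proceedings of APPROX-RANDOM*, 2013.
4. J. L. Carter and M. N. Wegman. "Universal Classes of Hash Functions". *J. Comput. Syst. Sci.*, 18(2), 1979.
5. A. Chakrabarti, G. Cormode, and A. McGregor. "A Near-Optimal Algorithm for Estimating the Entropy of a Stream". *ACM Trans. Algorithms*, 6(3), 2010.
6. P. Clifford and I. A. Cosma. "A Simple Sketching Algorithm for Entropy Estimation over Streaming Data". In *Proceedings of AISTATS*, 2013. arXiv:0908.3961.
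7. P. Flajolet and G. N. Martin. "Probabilistic Counting Algorithms for Data Base Applications". *J. Comput. Syst. Sci.*, 31(2), 1985.
8. M. L. Fredman, J. Komlós, and E. Szemerédi. "Storing a Sparse Table with O(1) Worst Case Access Time". *J. ACM*, 31(3), 1984.
9. N. J. A. Harvey, J. Nelson, and K. Onak. "Sketching and Streaming Entropy via Approximation Theory". In *Proceedings of IEEE FOCS*, 2008. arXiv:0804.4138.
10. P. Indyk and D. Woodruff. "Optimal Approximations of the Frequency Moments of Data Streams". In *Proceedings of ACM STOC*, 2005.
11. D. M. Kane, J. Nelson, and D. P. Woodruff. "On the Exact Space Complexity of Sketching and Streaming Small Norms". In *Proceedings of ACM-SIAM SODA*, 2010.
12. E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
13. P. Li and C.-H. Zhang. "A New Algorithm for Compressed Counting with Applications in Shannon Entropy Estimation in Dynamic Data". In *Proceedings of COLT*, 2011.
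14. J. Lin. "Divergence Measures Based on the Shannon Entropy". *IEEE Trans. Inf. Theory*, 37(1), 1991.
15. N. Nisan. "Pseudorandom Generators for Space-Bounded Computation". *Combinatorica*, 12(4), 1992.
16. C. E. Shannon. "A Mathematical Theory of Communication". *Bell Syst. Tech. J.*, 27, 1948.
17. D. Wang. "Harmonic Decomposition in Data Sketches". arXiv:2403.15366, 2024.
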